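\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CHc}{\mathcal{CH}_c(\X,\Y)}
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\overline{f}}

\title{Computability of the Channel Reliability Function:\\ A Short Diagonal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche and Deppe showed that the channel reliability function is not a Turing computable performance function, for all finite input and output alphabets with at least two letters. In their model a channel is given by a program that approximates its entries, and the endpoints of the rate interval must be computed along with the function. We give a self-contained proof that consists of one diagonal step on binary symmetric channels. It covers their convention that the lower endpoint is the zero-error capacity. It also covers every other choice of endpoints whose interval contains the rates between the zero-error capacity and the capacity. The same step applies to the sphere packing bound and to each $k$-letter expurgation bound, and it shows that $R_\infty$ and the zero-error feedback capacity are not Banach--Mazur computable.
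\end{abstract}

\noindent\textbf{Keywords:} channel reliability function, Turing computability, diagonalization\\
\textbf{Mathematics Subject Classification:} 94A24, 03D78

\section{Introduction}

Shannon's coding theorem \cite{S48} identifies the rates at which messages can be sent over a discrete memoryless channel $W$ with vanishing error probability. Below the capacity $C(W)$ the error probability can be made exponentially small in the block length, and the best exponent at rate $R$ is the channel reliability function $E(W,R)$. It is infinite below the zero-error capacity $C_0(W)$ of \cite{S56} and zero above $C(W)$. In between, it is bounded from below by the random coding and expurgation bounds \cite{G65}, and from above by the sphere packing bound \cite{SGB67}. These bounds determine $E$ at high rates, but in general they leave a gap at low rates.

One may therefore ask whether there is at least an algorithm for $E$. In \cite{BD25}, Boche and Deppe made this question precise through the notion of a Turing computable performance function. The input is a program that approximates the entries of $W$. The algorithm has to supply both the endpoints of the relevant rate interval and the values of the function on that interval. Their main theorem says that $E$ is not such a function whenever both alphabets have at least two letters.

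The proof in \cite{BD25}, the only earlier one we know of, sets the lower endpoint equal to $C_0$ and then invokes the result of \cite{BD20} that $C_0$ is not Banach--Mazur computable. In \cite[Lemmas 20, 21 and Theorem 22]{BD20}, a recursively enumerable but non-recursive set is encoded in a double sequence of rationals. Passing to effective limits shows that the sign function is not Banach--Mazur computable, and this is then transferred to binary symmetric channels. The related bounds receive separate arguments in \cite{BD25}. For the sphere packing bound, the reasoning of \cite{BD20} is adapted to the threshold rate $R_\infty$. For the sequence of expurgation bounds, the proof uses the convergence of their threshold rates to $C_0$ and a parallel simulation of infinitely many computations.

In this paper we replace these arguments by a single diagonal step. Let the binary digits of a crossover probability record whether the $j$-th Turing machine has stopped on input $j$. The resulting channel is noisy exactly when the machine stops. An algorithm for the endpoints would yield a machine that stops exactly on the indices of the noiseless channels, and this machine fails on its own index. No earlier non-computability result is quoted. Under the convention of \cite{BD25}, all we need from information theory is that a noiseless channel makes no errors and a noisy binary symmetric channel cannot avoid them. If we also use the capacity of the binary symmetric channel, the convention can be dropped: it is enough that the interval contain $(C_0(W),C(W))$.

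The ingredients are not new. The choice of binary symmetric channels, and the encoding of a stopping time in the crossover probability, come from \cite{BD20}. Diagonalization over machines is due to Turing \cite{T36}. The principle behind the argument, that a computable function cannot jump, goes back to Mazur \cite{M63} and Markov \cite{M54}; see \cite{AB14} for its history and \cite{LBK23} for a general criterion of this kind for optimizers. Our contribution is the shorter route, which serves all the functions at once, and the freedom in the choice of endpoints.

Section~\ref{sec:def} collects the definitions. Section~\ref{sec:test} contains the diagonal step, and Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:bounds} treats the related bounds and the zero-error feedback capacity. Section~\ref{sec:concl} discusses the scope of the results.

\section{Definitions and Basic Results}\label{sec:def}

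Throughout, $\X$ and $\Y$ are finite alphabets with $|\X|\geq2$ and $|\Y|\geq 2$. In each of them we name two letters $0$ and $1$. Logarithms are to base $2$, and $\log 0=-\infty$.

\subsection{Concepts from Computability Theory}

We fix an effective list $TM_1,TM_2,\dots$ of all Turing machines, so that any number of steps of $TM_j$ can be simulated when $j$ is given.

\begin{Definition}
A \emph{program for} $x\in\RR$ returns, on input $k\in\NN$, a rational $r_k$ with $|x-r_k|<2^{-k}$. The numbers that have a program are called \emph{computable} and form the set $\RR_c$. A sequence $\{x_j\}_{j\in\NN}$ is \emph{computable} if a single program returns such an approximation of $x_j$ on input $(j,k)$. For matrices, these notions are understood entry by entry.
\end{Definition}

Positivity can be verified in finite time: $x>0$ holds if and only if a search for an index $k$ with $r_k>2^{-k}$ terminates.

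\subsection{Concepts from Information Theory}

A discrete memoryless channel is a stochastic matrix $W(y|x)$, $x\in\X$, $y\in\Y$. It acts on words by $W^n(y^n|x^n)=\prod_{i=1}^nW(y_i|x_i)$. We write $\CHc$ for the set of channels with computable entries. A code of length $n$ and rate $R\geq 0$ consists of an encoder $e:\{1,\dots,M\}\to\X^n$ and a decoder $d:\Y^n\to\{1,\dots,M\}$, where $M=\lceil 2^{nR}\rceil$. Let $P_e(W,R,n)$ be the smallest maximal error probability of such a code.

\begin{Definition}
The \emph{capacity} $C(W)$ is the supremum of the rates with $P_e(W,R,n)\to0$. The \emph{zero-error capacity} $C_0(W)$ is the supremum of the rates with $P_e(W,R,n)=0$ for some $n$. The \emph{reliability function} is
\[
E(W,R)=\limsup_{n\to\infty}\,-\frac1n\log P_e(W,R,n),\qquad R>0.
\]
\end{Definition}

The \emph{zero-error feedback capacity} $C_0^{FB}(W)$ is defined like $C_0(W)$, except that each input letter may also depend on the preceding output letters.

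We quote one theorem, Shannon's coding theorem for the binary symmetric channel \cite{S48,G68}: for crossover probability $t$, the capacity is $1-h(t)$, where $h$ is the binary entropy function. In particular, it exceeds $1/2$ for $0\le t\leq 1/16$.

\begin{Definition}
For $R>0$ and $k\geq 1$, the \emph{sphere packing bound} and the \emph{$k$-letter expurgation bound} are
\begin{align}
E_{sp}(W,R)&=\sup_{\rho>0}\max_P\Big[-\log\sum_{y}\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}-\rho R\Big],\label{eq:sp}\\
E_{ex}(W,R,k)&=\sup_{\rho\geq1}\max_P\Big[-\frac\rho k\log\sum_{u,v\in\X^k}P(u)P(v)\,g_k(u,v)^{\frac1\rho}-\rho R\Big].\label{eq:ex}
\end{align}
Here $P$ ranges over the distributions on $\X$ and $\X^k$, respectively, and
\[
g_k(u,v)=\sum_{y^k\in\Y^k}\sqrt{W^k(y^k|u)\,W^k(y^k|v)}.
\]
The rates $R_\infty(W)$ and $R_k^{ex}(W)$ are the infima of the $R>0$ at which \eqref{eq:sp} and \eqref{eq:ex}, respectively, are finite.
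\end{Definition}

\subsection{Channel Functions and Performance Functions}

\begin{Definition}
A function $f:\CHc\to\RR$ is \emph{Turing computable} if some Turing machine turns every program for a channel $W$ into a program for $f(W)$. It is \emph{Banach--Mazur computable} if it maps computable sequences of channels to computable sequences of numbers.
\end{Definition}

The first property implies the second, since the machine can be applied to each member of a sequence.

Now let $F$ be one of $E$, $E_{sp}$ and $E_{ex}(\cdot,\cdot,k)$, and let its \emph{threshold} $r_F$ be $C_0$, $R_\infty$ and $R_k^{ex}$, respectively. The rates of interest for $F$ are those in $(r_F(W),C(W))$.

\begin{Definition}\label{def:perf}
$F$ is a \emph{Turing computable performance function} if there are Turing computable functions $\uf\leq\of$ on $\CHc$ and a Turing machine $TM_F$ with the following property. Given any programs for $W\in\CHc$ and for $R>0$, the machine stops exactly when $\uf(W)<R<\of(W)$. In that case $F(W,R)\in\RR_c$, and the machine returns a program for this number. The endpoints must satisfy at least one of two conditions:
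\begin{itemize}
\item[(a)] $\uf(W)=r_F(W)$ for all $W\in\CHc$;
\item[(b)] $(r_F(W),C(W))\subseteq(\uf(W),\of(W))$ for all $W\in\CHc$.
\end{itemize}
\end{Definition}

\begin{Remark}
Up to its last sentence, this is the definition of \cite{BD25}. Some condition on the endpoints is necessary, since otherwise $\uf=\of$ and a machine that never stops would do for every $F$. Condition (a) is the one used in the proofs of \cite{BD25}. Admitting (b) as an alternative makes the negative results below stronger.
\end{Remark}

\section{A Result for Binary Symmetric Test Channels}\label{sec:test}

For computable $t\in[0,1/16]$, let $B_t\in\CHc$ be the following channel. It reads the input $1$ as the bit $1$ and every other input as the bit $0$, flips this bit with probability $t$, and outputs the result. On the inputs $0$ and $1$, it is the binary symmetric channel with crossover probability $t$.

\begin{Lemma}\label{lem:diag}
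Let $g:\CHc\to\RR$ satisfy $g(B_0)>0$, and $g(B_t)\leq0$ for all computable $t\in(0,1/16]$. Then $g$ is not Banach--Mazur computable.
\end{Lemma}

\begin{proof}
Let $t_j$ be the number with binary expansion $0.0000\,b_5b_6b_7\dots$, where $b_k=1$ if and only if $TM_j$ stops on input $j$ within $k$ steps. Each digit is found by a finite simulation, so $\{B_{t_j}\}_{j\in\NN}$ is a computable sequence. If $g$ were Banach--Mazur computable, then some machine $TM_m$ would stop on input $j$ exactly when $g(B_{t_j})>0$. For $j=m$ this gives
\[
t_m>0\iff TM_m\text{ stops on input }m\iff g(B_{t_m})>0\iff t_m=0,
\]
a contradiction.
\end{proof}

\section{Computability of the Channel Reliability Function}\label{sec:main}

We can now prove the main theorem of \cite{BD25}.

\begin{Theorem}\label{thm:main}
For all finite alphabets with $|\X|\geq2$ and $|\Y|\geq2$, the reliability function $E$ is not a Turing computable performance function.
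\end{Theorem}

\begin{proof}
The channel $B_0$ carries $2^n$ messages in $n$ uses without error. For $t>0$, every input word produces the output $0\dots0$ with probability at least $t^n$, so no code with two or more messages is free of errors. Hence
\begin{equation}\label{eq:facts}
E(B_0,1/4)=\infty,\qquad C_0(B_0)>0,\qquad C_0(B_t)=0\quad(t>0).
\end{equation}
Assume that $\uf$, $\of$ and $TM_E$ exist. Under condition (a), Lemma~\ref{lem:diag} with $g=\uf=C_0$ gives a contradiction.

Under condition (b), take the Turing computable function $g=\max\{\uf,\,\frac12-\of\}$. Then $g(W)\leq0$ means that $(\uf(W),\of(W))$ contains $(0,1/2)$. This is true for $B_t$ with $t>0$, since $C_0(B_t)=0$ and $C(B_t)>1/2$. It is false for $B_0$, since otherwise $E(B_0,1/4)$ would be a real number. So Lemma~\ref{lem:diag} gives a contradiction again.
\end{proof}

\begin{Remark}
The proof never runs $TM_E$. It uses only that $E$ is finite at the positive computable rates of the interval, and that the endpoints are Banach--Mazur computable.
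\end{Remark}

\begin{Remark}
Case (b) goes beyond the non-computability of $C_0$. For $|\X|=|\Y|=2$, the only channels with $C_0(W)>0$ are the two noiseless ones. For these, $(C_0(W),C(W))$ is empty and does not determine its endpoints. Wherever the interval is nonempty, $C_0$ agrees with the constant $0$, which is computable. Case (b) shows that no other choice of endpoints for the empty intervals helps.
\end{Remark}

One might try to avoid rate intervals altogether by allowing the value $\infty$, and computing $2^{-E}\in[0,1]$ on all inputs. This already fails at a single rate.

\begin{Theorem}\label{thm:one}
For all finite alphabets with $|\X|\geq2$ and $|\Y|\geq2$, the function $W\mapsto2^{-E(W,1)}$ is not Banach--Mazur computable.
\end{Theorem}

\begin{proof}
We have $E(B_0,1)=\infty$. For $t>0$ and any code with $2^n$ messages, the probabilities of correct decoding add up to
\[
\sum_{y^n\in\{0,1\}^n}B_t^n\big(y^n\,|\,e(d(y^n))\big)\leq2^n(1-t)^n\leq 2^n(1-t).
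\]
Thus $P_e(B_t,1,n)\geq t$ for all $n$, and $E(B_t,1)=0$. Apply Lemma~\ref{lem:diag} to $g(W)=1-2^{-E(W,1)}$.
\end{proof}

\section{Computability of the Related Bounds and of the Zero-Error Feedback Capacity}\label{sec:bounds}

For the two bounds we only have to check the analogue of \eqref{eq:facts}.

\begin{Theorem}\label{thm:bounds}
Let $\X,\Y$ be finite alphabets with $|\X|\geq2$ and $|\Y|\geq2$, and let $k\geq1$. Neither $E_{sp}$ nor $E_{ex}(\cdot,\cdot,k)$ is a Turing computable performance function. Neither $R_\infty$ nor $R_k^{ex}$ is Banach--Mazur computable.
\end{Theorem}

\begin{proof}
Let $F$ be one of the two bounds. For $B_0$, choose $P$ uniform on $\{0,1\}$ in \eqref{eq:sp} and uniform on $\{0,1\}^k$ in \eqref{eq:ex}. The sums under the logarithms are then $2^{-\rho}$ and $2^{-k}$, so both brackets equal $\rho(1-R)$. Hence $F(B_0,R)=\infty$ for $0<R<1$.

For $t>0$, keep only the all-zero output in the sums over $y$ and $y^k$. The sum in \eqref{eq:sp} is then at least $t$. Likewise $g_k\geq t^k$, so the sum in \eqref{eq:ex} is at least $t^{k/\rho}$. Hence $F(B_t,R)\leq\log(1/t)$ for all $R>0$. We have shown that
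\[
F(B_0,1/4)=\infty,\qquad r_F(B_0)>0,\qquad r_F(B_t)=0\quad(t>0).
\]
By Lemma~\ref{lem:diag}, $r_F$ is not Banach--Mazur computable. The proof of Theorem~\ref{thm:main} from \eqref{eq:facts} onward applies word for word, with $F$ and $r_F$ in place of $E$ and $C_0$.
\end{proof}

In \cite{BD25} it is shown that the expurgation bounds do not form a computable sequence of Turing computable performance functions. By Theorem~\ref{thm:bounds}, no single member of the sequence is such a function.

\begin{Theorem}\label{thm:fb}
For all finite alphabets with $|\X|\geq2$ and $|\Y|\geq2$, the zero-error feedback capacity $C_0^{FB}$ is not Banach--Mazur computable.
\end{Theorem}

\begin{proof}
We have $C_0^{FB}(B_0)\geq C_0(B_0)>0$. For $t>0$, each output of $B_t$ is $0$ with probability at least $t$, whatever the message and the past. The output $0\dots0$ is therefore possible for every message, and $C_0^{FB}(B_t)=0$. Apply Lemma~\ref{lem:diag}.
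\end{proof}

\section{Conclusions}\label{sec:concl}

For all finite alphabets with at least two letters, one diagonal step shows that the reliability function, the sphere packing bound and each $k$-letter expurgation bound are not Turing computable performance functions. In every case the reason is the same: from a program for a binary symmetric channel, no algorithm can confirm that the channel is noiseless, whereas the endpoints of the rate interval would confirm it.

This also marks the scope of the theorem, both here and in \cite{BD25}. It concerns channels given by approximating programs, and it makes no claim about channels given by exact rational entries. It does not exhibit a non-computable value $E(W,R)$. Nor does it decide whether $E(W,R)$ can be computed when the input comes with the promise that $C_0(W)<R<C(W)$. That question requires information about $E$ inside the interval, which the argument above does not use.

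\end{document}
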